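# DIMENSION-FREE REGULARITY RESULTS FOR THE PSEUDOSPECTRA AND BLOCK DIAGONALIZATION OF A NEARBY MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a complex $n\times n$ matrix of spectral norm at most one, and let $0<\varepsilon\le1$. It was proved in [J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava, *Comm. Pure Appl. Math.*, 74 (2021), pp. 2114–2131] that some matrix within $\varepsilon$ of $A$ has eigenvector condition number $O(n^{3/2}/\varepsilon)$. We obtain bounds that do not involve $n$. First, there is a complex matrix within $\varepsilon$ of $A$ whose $\delta$-pseudospectrum lies within $66\delta/\varepsilon$ of its spectrum for every $\delta$. This is optimal up to the constant. Second, for $\varepsilon,h\in(0,1/2]$, some matrix within $\varepsilon$ of $A$ is reduced to blocks within $h$ of scalars by a similarity with condition number $O(\log(1/(\varepsilon h))/(\varepsilon h))$. The exponents are optimal when $h=\varepsilon^t$, $0<t\le1$. Finally, for exact diagonalization we show that the dimension-free exponent of $1/\varepsilon$ lies between 2 and 4.

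**Key words.** pseudospectrum, eigenvalue perturbation, Bauer–Fike theorem, block diagonalization, approximate diagonalization, Lipschitz continuity

**AMS subject classifications.** Primary, 15A18, 47A10; Secondary, 15A60, 65F15, 65F35

## 1. Introduction.

All matrices are complex, and $\|\cdot\|$ is the spectral norm. For $B\in\mathbb C^{n\times n}$, let $\Lambda(B)$ be its spectrum, $R_B(z)=(zI-B)^{-1}$ its resolvent, and

$$\Lambda_\delta(B)=\bigcup_{\|E\|\le\delta}\Lambda(B+E)=\{z:\|R_B(z)\|\ge1/\delta\}$$

its *$\delta$-pseudospectrum*. The largest real part and the largest modulus on this set are denoted by $\alpha_\delta(B)$ and $\rho_\delta(B)$. We call

$$\beta(B)=\sup_{z\notin\Lambda(B)}\operatorname{dist}(z,\Lambda(B))\,\|R_B(z)\| \tag{1.1}$$

the *Bauer–Fike constant* of $B$. It is the least $\beta$ such that, for every $E$, each eigenvalue of $B+E$ is within $\beta\|E\|$ of an eigenvalue of $B$. It is finite exactly when $B$ is diagonalizable.

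To measure the conditioning of invariant subspaces, put $\kappa(V)=\|V\|\|V^{-1}\|$ and, for $h\ge0$,

$$\kappa_h(B)=\inf\Big\{\kappa(V):V^{-1}BV=\bigoplus_k(c_kI+D_k),\ c_k\in\mathbb C,\ \|D_k\|\le h\Big\}. \tag{1.2}$$

The case $h=0$ is the eigenvector condition number, and $\beta\le\kappa_0$ by [BF60]. The worst case after a perturbation of size $\varepsilon$ is

$$\mathcal K(\varepsilon,h)=\sup_n\ \sup_{\|A\|\le1}\ \inf_{\|B-A\|\le\varepsilon}\kappa_h(B). \tag{1.3}$$

Gürbüzbalaban and Overton [GO12], proving a conjecture of Lewis and Pang [LP08], showed that the points where $\alpha_\delta$ and $\rho_\delta$ are attained are not critical for the resolvent norm. It follows that these functions are locally Lipschitz for $\delta>0$. Thus an eigenvalue that has been pushed outwards as far as possible enjoys extra regularity. We ask how much regularity is gained by pushing all the eigenvalues at once.

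We prove that one can always achieve $\beta(B)\le66/\varepsilon$, and that $1/(36\varepsilon)$ is sometimes necessary. This yields Lipschitz bounds for $\alpha_\delta$ and $\rho_\delta$ near $B$ that are uniform in both $\delta$ and $n$. We then show that

$$\mathcal K(\varepsilon,\varepsilon^t)=\varepsilon^{-1-t+o(1)}\qquad(0<t\le1,\ \varepsilon\to0).$$

Finally, we prove that $\varepsilon^{-2+o(1)}\le\mathcal K(\varepsilon,0)\le\varepsilon^{-4-o(1)}$. We have not determined the exact exponent in this last case.

## 2. Previous results and notation.

Davies' conjecture on approximate diagonalization [Dav07] was proved in [BKMS21] in the following form: if $\|A\|\le1$ and $0<\varepsilon<1$, then $\kappa_0(B)\le4n^{3/2}(1+1/\varepsilon)$ for some $B$ with $\|B-A\|\le\varepsilon$. Real perturbations are treated in [JSS21]. Perturbations that also split the pseudospectrum into small components are constructed randomly in [BGKS23] and deterministically in [Col26]. All these bounds grow polynomially with $n$. The question whether $\mathcal K(\varepsilon,0)$ is finite goes back to [DHS89]. Whether it is $O(1/\varepsilon)$ is asked in [BKMS21, section 5].

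We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, and $[X,Y]=XY-YX$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We need three known results.

Let $Q_1,\dots,Q_m$ be closed squares with disjoint interiors, and suppose that these interiors cover $\Lambda(B)$. For a tuple $f=(f_k)$ of polynomials with $p\times p$ matrix coefficients, put

$$f(B)=\sum_k\frac1{2\pi i}\oint_{\partial Q_k}R_B(z)\otimes f_k(z)\,dz,\qquad \|f\|=\max_k\max_{Q_k}\|f_k\|.$$

The following is a special case of Paulsen's theorem on completely bounded homomorphisms.

THEOREM 2.1 (see [Pau84]). *If $\|f(B)\|\le M\|f\|$ for all $p$ and $f$, then there is a $V$ with $\kappa(V)\le M$ such that $\|V^{-1}f(B)V\|\le\|f\|$ for all scalar $f$.*

Contractive idempotents are orthogonal projections, so we may then assume that $V^{-1}BV=\bigoplus B_k$ with $\|q(B_k)\|\le\max_{Q_k}|q|$ for all polynomials $q$. Approximating $e^{\zeta z}$ by polynomials and letting $\zeta\to0$ shows that the numerical range of $B_k$ lies in $Q_k$.

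The other two results are used only in section 4.

THEOREM 2.2 (see [KS16]). *Every square matrix $T$ is within $C\|[T,T^*]\|^{1/2}$ of a normal matrix.*

THEOREM 2.3 (see [BDM83]). *There is a function in $L^1(\mathbb R^2)$ whose Fourier transform equals $1/w$ for all $w\in\mathbb C=\mathbb R^2$ with $|w|\ge1$.*

## 3. New results.

Everything rests on the next lemma. It combines two classical devices: maximizing a determinant, as in Auerbach's lemma, and averaging over rank-one perturbations, as in [SW86].

LEMMA 3.1. *Let $\mu$ be a compactly supported probability measure on $\mathbb C$ such that $\int\log|z-\lambda|\,d\mu(z)$ is finite and continuous in $\lambda$. For every $A$ and $\varepsilon>0$ there is a $B$ with $\|B-A\|\le\varepsilon$ whose resolvent $R$ has the following properties. For every square-integrable random matrix $\Delta$ of mean zero,*

$$\int\mathbb E\log|\det(I-\Delta R(z))|\,d\mu\le2\varepsilon^{-2}\,\mathbb E\|\Delta\|_F^2. \tag{3.1}$$

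*For all unit vectors $x,y$, all $t>0$, and all Borel sets $S$,*

$$\int\log^+(t|y^*Rx|)\,d\mu\le\frac{2t^2}{\varepsilon^2},\qquad \int_S|y^*Rx|\,d\mu\le\frac{4\sqrt{\mu(S)}}{\varepsilon}. \tag{3.2}$$

*Proof.* Let $B$ maximize

$$\int\log|\det(zI-B)|\,d\mu(z)-2\varepsilon^{-2}\|B-A\|_F^2 .$$

The integral is continuous in $B$ and grows at most logarithmically, so a maximizer exists. Comparing $B$ with $B+\Delta$ and taking expectations gives (3.1). Take $\Delta=te^{i\theta}xy^*$ with $\theta$ uniform, and put $r=y^*Rx$. The determinant in (3.1) is $1-te^{i\theta}r$, so Jensen's formula gives the first inequality in (3.2).

Next, for any $f\ge0$,

$$\int\log^+(tf)\,d\mu\le2a^2t^2\ \text{ for all }t>0\quad\Longrightarrow\quad\int_Sf\,d\mu\le4a\sqrt{\mu(S)}. \tag{3.3}$$

Indeed, $f=\int_0^\infty\log^+(f/u)\,du$, and for $u\le u_0$ the integrand is at most $\log^+(f/u_0)+\log(u_0/u)$. Hence $\int_Sf\,d\mu\le4a^2/u_0+u_0\mu(S)$, and we optimize over $u_0$. This proves the second inequality in (3.2).

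It remains to bound $E=B-A$. Choose unit vectors with $x^*Ey=\|E\|$, and put $u(\zeta)=\int\log|1-\zeta r|\,d\mu$. Maximality and (3.2) give, respectively,

$$u(\zeta)\le2\varepsilon^{-2}\big(2\|E\|\operatorname{Re}\zeta+|\zeta|^2\big),\qquad u(\zeta)\le|\zeta|\int|r|\,d\mu\le4|\zeta|/\varepsilon .$$

The mean of $u$ over each circle $|\zeta|=t$ is nonnegative. Dividing by $t$ and letting $t\to0$, we find that $\min(\|E\|\cos\theta,\varepsilon)$ has nonnegative mean in $\theta$. This forces $\|E\|\le\varepsilon$. ∎

We now state our first main result.

THEOREM 3.2. *If $\|A\|\le1$ and $0<\varepsilon\le1$, there is a $B$ with $\|B-A\|\le\varepsilon$ and $\beta(B)\le66/\varepsilon$. Conversely, for each such $\varepsilon$ there is a matrix $A$ with $\|A\|\le1$ such that $\beta(B)\ge1/(36\varepsilon)$ whenever $\|B-A\|\le\varepsilon$.*

*Proof.* Apply Lemma 3.1 with normalized area on the disc $|z|\le4$. Then $\|B\|\le2$. Let $d=\operatorname{dist}(z,\Lambda(B))>0$. If $|z|\ge3$, then $d\|R(z)\|\le(|z|+2)/(|z|-2)\le5$.

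If $|z|\le3$, then $d\le5$, so the disc $S$ with center $z$ and radius $d/5$ has $\mu(S)=(d/20)^2$. The function $r=y^*Rx$ is holomorphic on $S$. By the subharmonicity of $\log|r|$ and (3.2),

$$\mu(S)\log(t|r(z)|)\le2t^2/\varepsilon^2 .$$

The choice $t=\varepsilon d/40$ gives $d|r(z)|\le40\sqrt e/\varepsilon<66/\varepsilon$ for all unit $x,y$.

For the converse, let $K\ge1$ and choose $p\ge2$ with $2^p\ge K$. Define $Ge_j=e_{j+1}$ for $j<p$ and $Ge_p=Ke_1$, and put $A_0=G^{-1}$. Then $\|A_0\|\le1$ and $\|G^{j+1}\|\le K2^j$. Since $R_{A_0}(z)=-\sum_{j\ge0}z^jG^{j+1}$,

$$\|R_{A_0}(z)\|\le2K,\qquad e_1^*R_{A_0}(z)e_p=-\frac K{1-Kz^p}\qquad(|z|\le1/4). \tag{3.4}$$

Since $\beta\ge1$ always, we may assume that $\varepsilon\le1/36$. Take $K=1/(8\varepsilon)$. Any $B$ within $\varepsilon$ of $A_0$ has no eigenvalue in $|z|\le1/4$, while its smallest singular value is at most $1/K+\varepsilon=9\varepsilon$. Now set $z=0$ in (1.1). ∎

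As a consequence, the Lipschitz continuity established in [GO12] holds near $B$ with a constant that stays bounded as $\delta\to0$.

COROLLARY 3.3. *Let $B$ be as in the first part of Theorem 3.2. For every $\delta>0$, the functions $\alpha_\delta$ and $\rho_\delta$ are Lipschitz with constant $198/\varepsilon$ on the ball of radius $\delta/4$ about $B$.*

*Proof.* The function $\zeta\mapsto\alpha_0(X+\zeta E)$ is subharmonic, so $\alpha_\delta(X)$ is convex in $\log\delta$ by the three-circles theorem. For $X,X'$ in the ball and $d=\|X-X'\|\le\delta/2$,

$$\alpha_\delta(X')-\alpha_\delta(X)\le\alpha_{\delta+d}(X)-\alpha_\delta(X)\le\frac d\delta\big(\alpha_{e\delta}(X)-\alpha_\delta(X)\big)\le\frac d\delta\big(\alpha_{3\delta}(B)-\alpha_0(B)\big)\le3\beta(B)d .$$

The same argument applies to $\rho_\delta$. ∎

To separate invariant subspaces, we place $\mu$ on a grid and use the following observation.

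LEMMA 3.4. *If $J$ is a segment of length $l$ and $\int_J|y^*R_Bx|\,|dz|\le1/2$ for all unit $x,y$, then $\|R_B\|\le1/l$ on $J$.*

*Proof.* Let $z_0\in J\setminus\Lambda(B)$. Averaging $R_B(z_0)=R_B(z)+(z-z_0)R_B(z)R_B(z_0)$ over $z\in J$ gives $\|R_B(z_0)\|\le1/(2l)+\|R_B(z_0)\|/2$. The resulting bound also excludes eigenvalues on $J$. ∎

Our second main result consists of the next two theorems.

THEOREM 3.5. *Let $\|A\|\le1$ and $\varepsilon,h\in(0,1/2]$. There is a $B$ with $\|B-A\|\le\varepsilon$ and*

$$\kappa_h(B)\lesssim\frac1{\varepsilon h}\log\frac1{\varepsilon h}.$$

*Moreover, $B$ can be chosen so that $\Lambda_{c\varepsilon^2h}(B)$ misses any one prescribed square grid of mesh $h$.*

*Proof.* Let $Q_k$ be the squares of the grid that meet $|z|\le3$, and let $c_k$ be their centers. Apply Lemma 3.1 with the normalized sum of the arclength measures on the $\partial Q_k$, so that $d\mu$ is comparable to $h|dz|$. By (3.2), Lemma 3.4 applies to grid segments of length $c\varepsilon^2h$. Thus $\|R\|\le M:=C/(\varepsilon^2h)$ on the grid, which proves the last assertion.

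We claim that for all $X,Y\in\mathbb C^{n\times p}$ and all $j\le p$,

$$\int j\,\sigma_j(Y^*RX)\,d\mu\le\frac{4e}\varepsilon\|X\|_F\|Y\|_F . \tag{3.5}$$

Use (3.1) with $\Delta=tX\Gamma Y^*$, where $\Gamma$ has independent standard complex Gaussian entries. Then $\mathbb E\|\Delta\|_F^2=t^2\|X\|_F^2\|Y\|_F^2$. By unitary invariance, the integrand in (3.1) equals $\mathbb E\log|\det(I-t\Gamma\Sigma)|$, where $\Sigma$ is the diagonal matrix of singular values of $Y^*R(z)X$.

Multiplying the last $p-j$ columns of $\Gamma$ by $e^{i\theta}$ preserves its law. By subharmonicity, setting these columns to zero can therefore only decrease the expectation. This leaves $\det(I-t\Gamma_j\Sigma_j)$, where the subscript denotes the leading $j\times j$ block.

Now multiply $\Gamma_j$ by $e^{i\theta}$. For a polynomial $q$, the mean of $\log|q|$ on the unit circle is at least the logarithm of the modulus of either extreme coefficient. Hence the integrand is at least

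$$\max\big\{0,\ j\log(t\sigma_j)+\mathbb E\log|\det\Gamma_j|\big\}\ge j\log^+\big(t\sqrt j\,\sigma_j/e\big).$$

Here we used that $|\det\Gamma_j|^2$ is distributed as a product of independent Gamma variables of shapes $i=1,\dots,j$, whose logarithms have means at least $\log i-1$. Now (3.3) gives (3.5).

Next we show that if $\|X\|_F=\|Y\|_F=1$, then

$$\int\|Y^*RX\|_1\,d\mu\lesssim\varepsilon^{-1}\log M . \tag{3.6}$$

Put $q=\lceil2\log_2M\rceil$. For $k\ge0$, let $x_k=\sigma_{2^k}(X)$, and let $X_k$ be the part of the singular value expansion of $X$ with indices in $[2^k,2^{k+q})$. Define $y_k$ and $Y_k$ in the same way. Then

$$\sum_k2^kx_k^2\le2,\qquad\sum_k\|X_k\|_F^2\le q,$$

and likewise for $Y$. Deleting the first $2^k-1$ terms of both expansions changes $Y^*RX$ by a matrix of rank at most $2^{k+1}-2$. Therefore

$$\sigma_{3\cdot2^k-2}(Y^*RX)\le\sigma_{2^k}(Y_k^*RX_k)+M(y_kx_{k+q}+y_{k+q}x_k).$$

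Multiply by $3\cdot2^k$ and sum over $k$. The left side then dominates $\|Y^*RX\|_1$. By (3.5) and the Cauchy–Schwarz inequality, the right side has integral $O(q/\varepsilon+M2^{-q/2})$. This proves (3.6).

Identify unit vectors in $\mathbb C^n\otimes\mathbb C^p$ with such matrices $X,Y$. The corresponding coefficient of $R\otimes f_k$ is $\operatorname{tr}(Y^*RXf_k^T)$. So (3.6) gives $\|f(B)\|\lesssim(\varepsilon h)^{-1}(\log M)\|f\|$. The blocks supplied by Theorem 2.1 satisfy $\|B_k-c_kI\|\le h$. ∎

THEOREM 3.6. *For each $s\in(1,2)$ there is a $c_s>0$ such that*

$$\mathcal K(\varepsilon,h)\ge\frac{c_s}{\varepsilon h}\qquad\text{whenever }0<h\le c_s\text{ and }0<\varepsilon\le c_sh^s .$$

*Proof.* In this proof constants may depend on $s$. Divide $[-1/8,1/8]^2$ into squares of small side $3a$. In a square with center $b$, mark the points $b-a,b,b+a$ and give them the weights $1,-2,1$. This gives points $c_k$ with weights $w_k$. They are at least $a$ apart, and their number is comparable to $a^{-2}$.

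Let $\mathcal H$ be the space of functions on these points, with the quotient norm from the Sobolev space $H^s(\mathbb R^2)$. Recall that $H^s$ is an algebra and embeds in the bounded Hölder functions of order $s-1$. Thus multiplication by the coordinate, which we denote by $Z$, has norm $O(1)$ on $\mathcal H$.

A second difference annihilates affine functions. So the Bramble–Hilbert lemma [DS80] and scaling give, on the small square $U$ with center $b$,

$$|f(b-a)-2f(b)+f(b+a)|^2\lesssim a^{2s-2}\iint_{U\times U}\frac{|\nabla f(u)-\nabla f(v)|^2}{|u-v|^{2s}}\,du\,dv .$$

By the Cauchy–Schwarz inequality, the functional $\phi(f)=a^{2-s}\sum w_kf(c_k)$ has norm $O(1)$. So does the map $J$ from $\mathcal H$ to its dual $\mathcal H'$ given by $(Jf)(g)=\phi(fg)$. Let $Z'$ be the transpose of $Z$, and put

$$A_1=\begin{pmatrix}Z'&J\\0&Z\end{pmatrix}\quad\text{on }\mathcal H'\oplus\mathcal H .$$

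Let $\mathcal S$ be the disc $|z|\le1/4$ with the discs $|z-c_k|<a/4$ removed. We claim that $\|R_{A_1}\|\lesssim a^{-s}$ on $\mathcal S$.

For the diagonal blocks, use a smooth dyadic partition of unity about $z$ to extend $c_k\mapsto1/(z-c_k)$ to the plane. The piece at scale $\varrho$, where $a\lesssim\varrho\lesssim1$, has $H^s$ norm $O(\varrho^{-s})$, and these bounds sum to $O(a^{-s})$.

The off-diagonal block is the form $\phi(fg/(z-\cdot)^2)$. If $f$ and $g$ have norm one, then $fg$ is bounded and Hölder of order $s-1$. A triple at distance $\varrho$ from $z$ therefore contributes at most $Ca^{2-s}(a\varrho^{-3}+a^{s-1}\varrho^{-2})$. The sum is $O(a^{-s}+a^{-1}\log(1/a))$, which proves the claim.

Let $x_1$ be the constant function $1$ in $\mathcal H$, and let $y_1^*$ be evaluation at this function on $\mathcal H'$. Both have norm $O(1)$, and

$$y_1^*R_{A_1}(z)x_1=a^{2-s}\sum_k\frac{w_k}{(z-c_k)^2}.$$

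With $A_0$ and $K$ as in (3.4), set

$$A=\begin{pmatrix}A_1&x_1e_1^*\\0&A_0\end{pmatrix},\qquad x=\begin{pmatrix}0\\e_p\end{pmatrix},\qquad y=\begin{pmatrix}y_1\\0\end{pmatrix}.$$

Then $\|A\|\le C_0$, and $\|R_A\|\le M:=CKa^{-s}$ on $\mathcal S$. Also $y^*R_Ax=(y_1^*R_{A_1}x_1)(e_1^*R_{A_0}e_p)$.

Suppose that $\|B-A\|\le\theta/M$ for a small constant $\theta$. Then $B$ has no eigenvalue in $\mathcal S$, and $\|R_B-R_A\|\le2\theta M$ there. Let $P_k$ be the spectral projection of $B$ for the $k$th disc. Integrating over its boundary gives

$$y^*(B-c_kI)P_kx=-\frac{Ka^{2-s}w_k}{1-Kc_k^p}+O(\theta Ka^{2-s}).$$

Since $|Kc_k^p|\le1/4$, the matrix $F=\sum_k\operatorname{sign}(w_k)(B-c_kI)P_k$ satisfies $\|F\|\gtrsim M$.

Suppose also that $V^{-1}BV$ is block diagonal, with blocks within $a/10$ of scalars. The spectrum of each block lies in one of the discs or misses all of them. Hence $\|V^{-1}FV\|\le a$, and $\kappa(V)\gtrsim M/a$.

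Finally, take $a$ comparable to $h$ with $a\ge10C_0h$, and choose $K$ so that $\theta/M=C_0\varepsilon$. The hypothesis ensures that $K\ge1$. The matrix $A/C_0$ proves the theorem. ∎

COROLLARY 3.7. *For fixed $0<t\le1$, we have $\mathcal K(\varepsilon,\varepsilon^t)=\varepsilon^{-1-t+o(1)}$ as $\varepsilon\to0$. Also $\mathcal K(\varepsilon,0)\ge\varepsilon^{-2+o(1)}$.*

*Proof.* Theorem 3.5 gives the upper bound. For $t<1$, use Theorem 3.6 with $st<1$. Since $\mathcal K$ is nonincreasing in $h$, the remaining cases follow on letting $t\uparrow1$. ∎

In particular, Theorem 3.2 becomes false, whatever the constant, if $\beta$ is replaced by $\kappa_0$.

## 4. Exact diagonalization.

THEOREM 4.1. *For sufficiently small $\varepsilon>0$, put $\omega=\exp\big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)$. If $\|A\|\le1$, there is a $B$ with $\|B-A\|\le\varepsilon$ and $\kappa_0(B)\le\omega\varepsilon^{-4}$ whose distinct eigenvalues are at least $\varepsilon/\omega$ apart.*

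The example $A=\operatorname{diag}(0,3\varepsilon)$ shows that the separation is optimal up to a factor $5\omega$.

*Proof.* Let $h$ be small, and put $L=\log(1/h)$, $b=\sqrt{L\log L}$, and $\ell=L/b$. Theorem 3.5 gives $B_0$ within $h$ of $A$, together with $V_1$ such that $T_1=V_1^{-1}B_0V_1$ has blocks within $h$ of scalars. Thus $\|[T_1,T_1^*]\|\le h^2$. Scale $V_1$ so that $\|V_1\|^2=\|V_1^{-1}\|^2=K_1\lesssim Lh^{-2}$.

*Step 1: a balanced basis.* This step follows the idea of the perturbed moment map equation of [UY86]. Let $V$ minimize

$$\|V^{-1}B_0V\|_F^2+\tfrac12h^2\|\log V^*V\|_F^2 ,$$

and put $T=V^{-1}B_0V$ and $\Omega=\log V^*V$. Differentiating along $Ve^{tZ/2}$, with $Z$ Hermitian, gives

$$[T,T^*]=h^2\Omega . \tag{4.1}$$

After multiplying $V$ on the right by a unitary matrix, we have $V=V_1S$ with $S$ positive definite. Let $x$ be a unit eigenvector for the largest eigenvalue of $S$. Since $T=S^{-1}T_1S$, we have $\|Tx\|\ge\|T_1x\|$ and $\|T^*x\|\le\|T_1^*x\|$. So (4.1) gives $x^*\Omega x\le1$.

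On the other hand, $V^*V\succeq S^2/K_1$ and the logarithm is operator monotone. Hence $\|S\|^2\le eK_1$. The smallest eigenvalue is treated symmetrically, and therefore

$$\kappa(V)\le eK_1^2,\qquad\|\Omega\|\lesssim L .$$

By Theorem 2.2, $T$ is within $\eta=Ch\sqrt L$ of a normal matrix. Until the last paragraph of the proof, we divide $B_0$ and $T$ by $\eta$. Then $\|T-N\|\le1$ for some normal $N$, $\|T\|\le e^{CL}$, and $[T,T^*]=(c/L)\Omega$.

Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $\Omega$ for $[-1,\infty)$ and $(-\infty,1]$. For unit $x$ and any $z_0$,

$$\|(z_0-T)x\|^2\ge-\frac cL\,x^*\Omega x\ge\frac cL\big(1-(1+\|\Omega\|)\|\Pi_+x\|^2\big).$$

The same final bound holds for $(z_0-T)^*$ with $\Pi_-$ in place of $\Pi_+$. Hence there are matrices $F_1,\dots,F_4$ of norm $O(\sqrt L)$, depending on $z_0$, with

$$F_1(z_0-T)+F_2\Pi_+=I=(z_0-T)F_3+\Pi_-F_4 . \tag{4.2}$$

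If $\Delta=\Pi_-\Delta\Pi_+$, then $\|V\Delta V^{-1}\|=\|e^{\Omega/2}\Delta e^{-\Omega/2}\|\le e\|\Delta\|$.

*Step 2: opening gaps.* Let $Q$ be the unit square centered at $0$. Put $Q_k=c_k+Q$ for the Gaussian integers $c_k$ with $|c_k|\le\|T\|+3$, and let $\nu$ be the sum of the arclength measures on the $\partial Q_k$. Set $G_k=g(c_k-N)$, where $g(u)=1/u$ for $|u|\ge1$ and $g(u)=1$ otherwise. The $G_k$ are normal and $\|\sum G_k^*G_k\|\lesssim L$, so

$$\Big\|\sum_kG_kZ_kG_k\Big\|\lesssim L\max_k\|Z_k\| \tag{4.3}$$

for any $Z_k$. The same holds with $G_k\otimes I$ in place of $G_k$.

For $\tau\ge1$, let $\Delta$ maximize

$$\int\log|\det(z-T-\Delta)|\,d\nu+4\operatorname{Re}\operatorname{tr}\sum_kG_k\Delta-\tau\operatorname{tr}(\Delta^*\Delta)^4$$

subject to $\Delta=\Pi_-\Delta\Pi_+$. Put $R=R_{T+\Delta}$ and $w=1+\|\Delta\|$. Averaging over rank-one perturbations, as in Lemma 3.1, gives

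$$\int\log^+\big(t|y^*\Pi_+R\,\Pi_-x|\big)\,d\nu\lesssim\tau w^6t^2\qquad(0<t\le1)$$

for unit $x,y$. For a segment $J$ in some $\partial Q_k$, write $|F|_J=\sup\|y^*Fx\|_{L^{3/2}(J)}$, the supremum being over unit $x,y$. The last estimate is a weak $L^2$ bound, and it implies $|\Pi_+R\,\Pi_-|_J\lesssim\sqrt\tau\,w^3$. By (4.2),

$$(I+(z-z_0)F_1)R=F_1+(F_2+F_1\Delta)\Pi_+R,$$

$$R(I+(z-z_0)F_3)=F_3+R\,\Pi_-(F_4+\Delta F_3).$$

On a segment of length $c/\sqrt L$ containing $z_0$, invert the factors $I+(z-z_0)F_i$ by Neumann series. The second identity then bounds $|\Pi_+R|_J$, and the first bounds $|R|_J$. Covering a side by such segments, we obtain

$$|R|_J\lesssim L^{3/2}\sqrt\tau\,w^5\quad\text{for each side }J\text{ of each }Q_k. \tag{4.4}$$

By Hölder's inequality and Lemma 3.4, $\|R\|\lesssim(L^{3/2}\sqrt\tau\,w^5)^3$ on the grid. In particular, the objective is differentiable at $\Delta$.

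For $z\in Q_k$, write $z-T-\Delta=G_k^{-1}-U_k(z)$. Then $U_k$ is affine in $z$, $\|U_k\|\lesssim w$, and

$$R=G_k+G_kU_kG_k+G_kU_kRU_kG_k . \tag{4.5}$$

The first-order condition, together with (4.3)–(4.5), gives

$$8\tau\|\Delta\|^7=\Big\|\Pi_+\Big(\int R\,d\nu-4\sum_kG_k\Big)\Pi_-\Big\|\lesssim L^{5/2}\sqrt\tau\,w^7 .$$

Taking $\tau=CL^5$ with $C$ large forces $\|\Delta\|\le1$.

The resolvent is now at most $L^C$ within a distance $\gamma=L^{-C}$ of the grid. Apply Theorem 2.1 to the squares $c_k+(1-\gamma)Q$. The first two terms of (4.5) are holomorphic and drop out, so (4.3) allows $M=L^C$. Renaming $V$, we have found a matrix within $O(1)$ of $B_0$ of the form

$$V(\Theta+D)V^{-1},\qquad\Theta=\bigoplus_kc_kI,\qquad\kappa(V)\le L^Ch^{-4}. \tag{4.6}$$

Here $D$ is block diagonal with numerical range in $(1-\gamma)Q$, and $\|\log V^*V\|\lesssim L$.

*Step 3: two linear maps.* Let $\mathcal D$ and $\mathcal O$ extract the block diagonal and off-diagonal parts. We claim that, for any $\gamma\in(0,1]$ and any block diagonal $D$ with numerical range in $(1-\gamma)Q$,

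$$X\mapsto[\Theta+D,X]\ \text{ has an inverse of norm }O(1/\gamma)\text{ on the range of }\mathcal O. \tag{4.7}$$

First consider matrices supported on the blocks with $|c_k-c_l|\ge r$. Theorem 2.3 expresses the inverse of $[\Theta,\cdot]$ as an integral of unitary conjugations with total mass $C/r$. Since $\|D\|\le1$, a Neumann series applies when $r$ is a large constant.

Only boundedly many differences $c_k-c_l$ remain. On the blocks with one fixed difference, the norm is the largest block norm. The numerical ranges of the $k$th and $l$th diagonal blocks are separated by a strip of width $\gamma$. The usual exponential integral therefore solves their Sylvester equation with norm at most $1/\gamma$. This proves (4.7).

Next, for a Hermitian $\Omega$ with $\|\Omega\|\lesssim L$, define

$$\mathcal LY=\int_{\mathbb R}\Big(\frac{e^{iu\Omega}Ye^{-iu\Omega}+e^{-iu\Omega}Ye^{iu\Omega}}2-Y\Big)\frac{\chi(u)}{u^2}\,du,\qquad\chi(u)=\frac{6(1-\cos bu)}{\pi b^3u^2},$$

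$$\mathcal MY=\frac3b[\Omega,Y]-Y+\mathcal LY .$$

Since $0\le\chi\le1/b$ and the bracket has norm $O(\min(u^2L^2,1)\|Y\|)$, both maps have norm $O(\ell)$.

In an eigenbasis of $\Omega$, the map $\mathcal L$ multiplies the $(i,j)$ entry by $-\psi(\Omega_{ii}-\Omega_{jj})$, where $\psi(0)=\psi'(0)=0$ and $\psi''(v)=6b^{-2}(1-|v|/b)_+$. Thus $\psi(v)=3v/b-1$ for $v\ge b$, and $(\mathcal MY)_{ij}=0$ when $\Omega_{ii}-\Omega_{jj}\ge b$. The function $e^{-b\zeta}e^{\zeta\Omega}(\mathcal MY)e^{-\zeta\Omega}$ is therefore bounded for $\operatorname{Re}\zeta\ge0$. If $\Omega=\log V^*V$, the Phragmén–Lindelöf principle gives

$$\|V(\mathcal MY)V^{-1}\|\le e^{b/2}\|\mathcal MY\|\lesssim\ell e^{b/2}\|Y\| . \tag{4.8}$$

Finally, $\mathcal L$ is a limit of positive multiples of maps $\Phi-\mathrm{id}$, where $\Phi$ is an average of unitary conjugations. So on block diagonal matrices $\mathcal{DL}$ generates unital completely positive maps. These do not enlarge norms or numerical ranges. In particular, $\|(\mathrm{id}-\mathcal{DL})^{-1}\|\le1$.

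*Step 4: shrinking the blocks.* Starting from (4.6), and with $\Omega=\log V^*V$ at each time, solve

$$\dot D=-D+\mathcal{DL}D,\qquad\dot V=V\Big(X+\frac3b\mathcal D\Omega\Big),$$

where $X$ is the off-diagonal solution of $[X,\Theta+D]=\mathcal{OM}D$. Direct differentiation gives

$$\frac d{dt}\,V(\Theta+D)V^{-1}=V(\mathcal MD)V^{-1}.$$

The numerical range of $D(t)$ lies in $e^{-t}(1-\gamma)Q$. So $\|D(t)\|\le e^{-t}$, and (4.7) applies with $\gamma(t)=1-e^{-t}(1-\gamma)$. Put $\sigma=L^{-3}$ and stop at $t_1=2\log(1/\sigma)$. As long as $\|\Omega\|\lesssim L$,

$$\int_0^{t_1}\|V^{-1}\dot V\|\,dt\lesssim\ell\int_0^{t_1}\frac{dt}{\gamma(t)}\le\ell\big(t_1+\log(1/\gamma)\big)\lesssim b .$$

Since $b=o(L)$, the bound on $\Omega$ persists and the solution exists up to $t_1$. At that time $\|D\|\le\sigma^2$ and $\kappa(V)\le e^{Cb}h^{-4}$. By (4.8), the matrix has moved by $O(\ell e^{b/2})$.

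*Step 5: removing the remainder.* Fix the final $V$, $D$, and $\Omega$. Put $H=(\sigma/L)\Omega$ and $N_0=\Theta+\mathcal DH$, so that $\|H\|\lesssim\sigma$. Rounding the eigenvalues of $\mathcal DH$ to multiples of $\sigma^2$ gives a normal block diagonal matrix $N_1=N_0+D'$ with $\|D'\|\le\sigma^2$. We seek $\Delta$ and $X$ with

$$(\Theta+D+H+\Delta)(I+X)=(I+X)N_1 .$$

With $Z=D+\mathcal OH$, this equation reads

$$\Delta+[N_0,X]=-Z-(Z+\Delta)X+(I+X)D' . \tag{4.9}$$

The left side is made equal to a given $Y$ by the linear choices

$$W=-(\mathrm{id}-\mathcal{DL})^{-1}\mathcal DY,\qquad\Delta=\mathcal MW,\qquad\mathcal DX=-\frac{3\ell}\sigma W,\qquad[N_0,\mathcal OX]=\mathcal O(Y-\Delta).$$

On the convex set where $\|\mathcal DY\|\le\sigma^{3/2}$ and $\|\mathcal OY\|\le\|\mathcal OH\|+\sigma$, these satisfy

$$\|\Delta\|\lesssim\ell\sigma^{3/2},\qquad\|\mathcal DX\|\lesssim\ell\sigma^{1/2},\qquad\|\mathcal OX\|\lesssim\sigma .$$

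The right side of (4.9) is then $-\mathcal OH+o(\sigma)$. Its diagonal part is $O(\ell^2\sigma^2)=o(\sigma^{3/2})$, because $(\mathcal OH)(\mathcal DX)$ is off-diagonal. Thus the right side lies in the same convex set, and Brouwer's theorem gives a solution of (4.9) with $\|X\|\le1/2$. Since $H$ commutes with $\Omega$, (4.8) gives $\|V(H+\Delta)V^{-1}\|\lesssim e^{b/2}$.

Now restore the factor $\eta$. The matrix $B=\eta V(I+X)N_1(I+X)^{-1}V^{-1}$ satisfies $\|B-A\|\le e^{Cb}h$ and $\kappa_0(B)\le e^{Cb}h^{-4}$. Its distinct eigenvalues are at least $\eta\sigma^2$ apart. Choosing $h$ so that $e^{Cb}h=\varepsilon$ completes the proof. ∎

The only loss of a power of $\varepsilon$ occurs in Step 1, where the condition number is squared. We conjecture that $\mathcal K(\varepsilon,0)=\varepsilon^{-2+o(1)}$.

## REFERENCES

[BDM83] R. Bhatia, C. Davis, and A. McIntosh, *Perturbation of spectral subspaces and solution of linear operator equations*, Linear Algebra Appl., 52/53 (1983), pp. 45–67.

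[BF60] F. L. Bauer and C. T. Fike, *Norms and exclusion theorems*, Numer. Math., 2 (1960), pp. 137–141.

[BGKS23] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023), pp. 1959–2047.

[BKMS21] J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava, *Gaussian regularization of the pseudospectrum and Davies' conjecture*, Comm. Pure Appl. Math., 74 (2021), pp. 2114–2131.

[Col26] M. J. Colbrook, *Deterministic regularisation of the nonsymmetric eigenproblem*, preprint, arXiv:2611.28614, 2026.

[Dav07] E. B. Davies, *Approximate diagonalization*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1051–1064.

[DHS89] K. R. Davidson, D. A. Herrero, and N. Salinas, *Quasidiagonal operators, approximation, and C\*-algebras*, Indiana Univ. Math. J., 38 (1989), pp. 973–998.

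[DS80] T. Dupont and R. Scott, *Polynomial approximation of functions in Sobolev spaces*, Math. Comp., 34 (1980), pp. 441–463.

[GO12] M. Gürbüzbalaban and M. L. Overton, *Some regularity results for the pseudospectral abscissa and pseudospectral radius of a matrix*, SIAM J. Optim., 22 (2012), pp. 281–285.

[JSS21] V. Jain, A. Sah, and M. Sawhney, *On the real Davies' conjecture*, Ann. Probab., 49 (2021), pp. 3011–3031.

[KS16] I. Kachkovskiy and Y. Safarov, *Distance to normal elements in C\*-algebras of real rank zero*, J. Amer. Math. Soc., 29 (2016), pp. 61–80.

[LP08] A. S. Lewis and C. H. J. Pang, *Variational analysis of pseudospectra*, SIAM J. Optim., 19 (2008), pp. 1048–1072.

[Pau84] V. I. Paulsen, *Completely bounded homomorphisms of operator algebras*, Proc. Amer. Math. Soc., 92 (1984), pp. 225–228.

[SW86] B. Simon and T. Wolff, *Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians*, Comm. Pure Appl. Math., 39 (1986), pp. 75–90.

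[UY86] K. Uhlenbeck and S.-T. Yau, *On the existence of Hermitian-Yang-Mills connections in stable vector bundles*, Comm. Pure Appl. Math., 39 (1986), pp. S257–S293.
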